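# On the Complexity of Computing a Connected Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectedness of the efficient set is commonly regarded as the property that lets local search solve a multicriteria problem efficiently. We show that, unless NP = RP, no algorithm solves the cardinality constrained bicriteria knapsack problem with binary-encoded coefficients in polynomial time, even if the efficient set is promised to be of polynomial size and connected by single swaps. The same holds for bicriteria spanning trees. More precisely, connected efficient sets of these problems can be computed in time polynomial in the input size and their cardinality if and only if uniquely satisfiable formulas can be solved in polynomial time.

## 1 Introduction

Ehrgott and Klamroth [4] studied connectedness of the efficient set with an algorithmic aim. If the efficient solutions are linked by small exchanges, one may hope to collect them by local search without examining many other solutions. They gave counterexamples to connectedness for shortest paths and spanning trees, and Gorski, Klamroth and Ruzika [5] did so for knapsack and assignment problems. Local search nevertheless performs well in knapsack experiments [8].

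On the positive side, Seipp, Ruzika and Paquete [12] proved connectedness for a cardinality constrained knapsack problem with one real and two binary criteria, and gave an exact local search of optimal running time. Gorski, Klamroth and Sudhoff [6] obtained connectedness and a polynomial algorithm for matroids with one general and one binary criterion. In both cases, all criteria but one take only polynomially many values. This leaves open whether connectedness itself makes a problem tractable.

We answer this question for the cardinality constrained knapsack problem with two criteria:

$$
\begin{aligned}
\min\ & w(x)=\sum_{i=1}^n w_ix_i\\
\max\ & p(x)=\sum_{i=1}^n p_ix_i\\
\text{subject to }\ & \sum_{i=1}^n x_i=k,\qquad x\in\{0,1\}^n.
\end{aligned}
\tag{CCKP}
$$

The coefficients are positive integers encoded in binary. We also consider the *multiple-choice* variant (MCKP), in which the items are partitioned into classes and exactly one item is taken from each class.

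**Definition 1.** A feasible solution *dominates* another one if it is at least as good in every criterion and better in one. It is *efficient* if no feasible solution dominates it. We write $X_E$ for the set of efficient solutions and $Y_N$ for its image, the *nondominated set*. Two solutions are *neighbors* if they differ by a *swap*, i.e., by replacing one item. The set $X_E$ is *connected* if any two of its members are joined by a path of neighbors within $X_E$.

**Definition 2.** A path in $X_E$ is *monotone* if the weight never decreases along it. The set $X_E$ is *monotonically connected* if every efficient solution can be reached by a monotone path from every efficient solution of minimum weight. It is *almost monotonically connected* if the same holds when the last swap of each path may decrease the weight.

We show that, unless NP = RP, the set $Y_N$ of (CCKP) cannot be computed in polynomial time even if $X_E$ has polynomial size and is almost monotonically connected. The statement concerns all algorithms, not only local search. It carries over to (MCKP), spanning trees and shortest paths (Corollary 17).

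The result is sharp in two respects. First, a monotonically connected efficient set can be computed by local search in time polynomial in the input size and $|X_E|$ (Theorem 15). Second, achieving this running time for all connected instances is *equivalent* to solving uniquely satisfiable formulas in polynomial time (Theorem 16). An algorithm achieving it for (CCKP) would achieve it for every multicriteria problem in which solutions can be evaluated, neighbors listed, and one efficient solution found in polynomial time.

The closest earlier hardness result is due to Bökler et al. [3]. They showed that bicriteria shortest paths admit no *output-polynomial* algorithm, i.e., none that is polynomial in the input size and $|Y_N|$, unless P = NP. We borrow their device of dominating all unwanted outcomes by a few explicit points, but their construction does not link the hidden solutions to the known ones by small exchanges. The existence of output-polynomial algorithms is listed as open for spanning trees in [7] and for the knapsack problem without a cardinality constraint in [10]. Adjacency is used in [2] to compute the extreme supported points. Verel et al. [14] questioned the value of connectedness experimentally, in the context of sampling large efficient sets. We know of no earlier hardness theorem for small efficient sets that are connected by swaps.

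Section 2 shows how a connected set can be verified and how it can hide a satisfying assignment. Section 3 transfers the latter construction to knapsack problems and derives the main results. Section 4 concludes.

## 2 Structural Properties

We minimize $f=(f_1,f_2)=(w,-p)$ throughout. The following facts simplify the description of instances.

**Observation 3.**

1. All feasible solutions have the same number of items, so adding a constant to all coefficients of a criterion does not affect dominance. We may therefore use integers of either sign.
2. A criterion may take its values in $\mathbb Z^d$, ordered lexicographically. Suppose that all entries have absolute value at most $B\ge1$, and encode $(c_1,\dots,c_d)$ as $\sum_j c_j(2kB+1)^{d-j}$. On sums of at most $k$ vectors this encoding is additive, preserves the order, and can be inverted in polynomial time.

What connectedness does provide is a way of recognizing the efficient set once it has been found. Fix an efficient solution $x^*$. Call a set $S$ of feasible solutions *closed* if

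- $S$ is connected and contains $x^*$,
- no member of $S$ dominates another member, and
- every neighbor of a member of $S$ belongs to $S$ or is dominated by a member of $S$.

This is a variant of the Pareto local optimum sets of [11].

**Lemma 4.** *If $X_E$ is connected, then it is the only closed set.*

*Proof.* The set $X_E$ is closed because every other feasible solution is dominated by an efficient one. Let $S$ be closed. Every efficient neighbor of a member of $S$ belongs to $S$, so connectedness gives $X_E\subseteq S$. Any further member of $S$ would be dominated by a member of $X_E$, which is excluded. □

To show that finding this set is hard, we use an auxiliary model in which solutions compete only if they have the same signature. The term *viable* is taken from [12], where the vector of binary weights plays the role of the signature.

**Definition 5.** A *selection system* consists of disjoint *groups* $G_1,\dots,G_k$ of *options*, where $k\ge2$, and an explicitly listed set $R\subseteq\mathbb Z^d$. Each option $e$ has a *signature* $\sigma(e)\in\mathbb Z^d$ and a *value* $g(e)\in\mathbb Z^2$.

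A *selection* takes one option from each group, and its signature and value are obtained by summation. Two selections are neighbors if they differ in one group. A selection $x$ is *viable* if $\sigma(x)\in R$ and no selection of the same signature dominates it with respect to $g$.

The system also specifies a *start selection* $x^0$. We require that $\sigma(x^0)\in R$ and that no other selection has this signature.

**Theorem 6.** *From a 3-CNF formula $\varphi$ with $T$ literal occurrences, one can compute in polynomial time a selection system and a signature $r^*\in R$. If $\varphi$ has exactly one satisfying assignment, then the following holds.*

*(i) There is a path $x^0,x^1,\dots,x^{2T}$ of viable selections with lexicographically increasing signatures.*

*(ii) There are at most $4T$ other viable selections, and all of them are neighbors of $x^{2T}$.*

*(iii) We have $\sigma(x^{2T})=r^*$, and the satisfying assignment can be read off $g(x^{2T})$.*

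*Proof.* We call the literal occurrences *cells* and number them $1,\dots,T$ so that the cells of each variable are consecutive. An index $i$ is a *link* if cells $i$ and $i+1$ belong to the same variable. A string $z\in\{0,1\}^T$ assigns a value to the variable in each cell. It is *consistent* if $z_i=z_{i+1}$ for all links $i$, and *valid* if in addition every clause contains a true literal. Valid strings correspond to satisfying assignments.

*Configurations.* A *configuration* declares each cell *blank*, *guessed* or *confirmed*, and gives each non-blank cell a bit. Let $z_i^{\rm g}=1$ if cell $i$ is guessed with bit 1, and $z_i^{\rm g}=0$ otherwise. Define $z_i^{\rm c}$ in the same way for confirmed cells. The signature of a configuration consists of three blocks, in this order:

1. the indicator vector of the confirmed cells;
2. the indicator vector of the guessed cells;
3. the numbers $z^{\rm c}_i-z^{\rm c}_{i+1}$ and $z^{\rm g}_i-z^{\rm g}_{i+1}$ for all links $i$.

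Its value is $(v,-v)$, where
$$
v=\sum_{i=1}^T2^{T-i}\,(z_i^{\rm g}+z_i^{\rm c}).
$$
Both signature and value are sums of contributions of single cells.

For a string $z$ and $0\le t\le T$, we define two configurations whose bits are taken from $z$. In $\operatorname{guess}_t(z)$, the first $t$ cells are guessed and the others are blank. In $\operatorname{conf}_t(z)$, the first $t$ cells are confirmed and the others are guessed. Thus $\operatorname{guess}_T(z)=\operatorname{conf}_0(z)$.

If $z$ is consistent, then only the link $t$ can have nonzero entries in the third block. The signatures of the two configurations then depend only on $t$ and, for $t\geq1$, on $z_t$. Hence the sets
$$
\begin{aligned}
R_{\rm g}&=\{\sigma(\operatorname{guess}_t(z)) : 1\le t<T,\ z\text{ consistent}\},\\
R_{\rm c}&=\{\sigma(\operatorname{conf}_t(z)) : 0\le t\le T,\ z\text{ consistent}\}
\end{aligned}
$$
can be listed by using the two constant strings. Let $R$ be the disjoint union of $\{0\}$, $R_{\rm g}$ and $R_{\rm c}$. Let $r^*$ be the common signature of the configurations $\operatorname{conf}_T(z)$ with $z$ consistent.

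*Groups.* Each clause forms a group. Its options are all ways of configuring its cells, except those in which no cell is blank and the clause is false. There are at most $5^3$ of them. An option carries the contributions of its cells to signature and value.

One further group contains an empty option, of signature and value zero, and two *markers* for each $r\in R_{\rm g}$. If $r$ has $t$ guessed cells, its markers have signature $r-r^*$ and values
$$
(1,\,-2^T)\qquad\text{and}\qquad(-2^T,\,2^{T-t}).
$$
We identify a selection without a marker with its configuration. The start selection $x^0$ is the blank configuration.

*Claim. If a selection contains a marker for $r$ and has signature $r'\in R$, then its configuration is $\operatorname{conf}_T(z)$ with $z$ valid, and $r'=r$.*

Indeed, the configuration has signature $r'-r+r^*$. In the first block, $r$ is zero, $r^*$ is all ones, and $r'$ is nonnegative. So all cells are confirmed, and the first block of $r'$ is zero. It follows that the entries $z_i^{\rm c}-z_{i+1}^{\rm c}$ vanish in each of $r$, $r'$ and $r^*$. The bits therefore form a consistent string, which is valid because no cell is blank. The configuration thus has signature $r^*$, and $r'=r$. This proves the claim.

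In particular, $x^0$ is the only selection of signature $0$.

*Viable selections.* Now let $u$ be the only valid string, and put $V=\sum_i2^{T-i}u_i$.

A selection with signature in $R_{\rm c}$ has no marker, so it equals $\operatorname{conf}_t(z)$ for some $t$ and $z$. Adding the two entries of each link shows that $z$ is consistent. No cell is blank, so $z=u$. Hence the viable selections with signature in $R_{\rm c}$ are exactly the $\operatorname{conf}_t(u)$.

Let $r\in R_{\rm g}$ have $t$ guessed cells. By the claim, exactly two selections of signature $r$ contain a marker. Their values are
$$
(V+1,\ -V-2^T)\qquad\text{and}\qquad(V-2^T,\ 2^{T-t}-V). \tag{1}
$$
Every other selection of signature $r$ has the form $\operatorname{guess}_t(z)$. Its value is $(v,-v)$, where $v$ is a multiple of $2^{T-t}$ and $0\le v<2^T$.

Each of the two marked selections is the unique minimizer of one component, so both are viable. The unmarked selections do not dominate one another. The point $(v,-v)$ is dominated by neither point in (1) if and only if
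$$
V-2^{T-t}<v\le V,
$$
that is, if and only if $z$ agrees with $u$ in the first $t$ cells.

The viable selections are therefore the members of the path
$$
\operatorname{guess}_0(u),\ \dots,\ \operatorname{guess}_T(u),\ \operatorname{conf}_1(u),\ \dots,\ \operatorname{conf}_T(u)
$$
and the selections obtained by adding one of the at most $4T$ markers to its last member. Along the first half of the path, the first block of the signature is zero and the second block increases. Along the second half, the first block increases. The last member has signature $r^*$ and value $(V,-V)$. □

**Example 7.** Consider the clauses $y_i\vee y_0$ for $i=1,\dots,m$ together with the clause $\neg y_0$, and number the cells of $y_1,\dots,y_m$ first. The $2^m$ selections $\operatorname{guess}_m(z)$ have the same signature and do not dominate one another. Only one of them is viable. The others are dominated only by selections that already contain the satisfying assignment. Thus the solutions which would tell a local search where to go lie at the far end of the path it has to follow. ◁

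## 3 Computing Connected Efficient Sets

A knapsack problem cannot forbid signatures outside $R$, and (CCKP) cannot even prescribe one option per group. We arrange for the unwanted combinations to be dominated. The solutions that dominate them have to be few and connected to the rest.

**Notation.** Fix a selection system. A *bundle* is a multiset of at most $k$ options. For $0\le j\le k$, the options of $x^0$ in $G_1,\dots,G_j$ form an *initial segment*. Given vectors $h(e)\in\mathbb Z^2$ for the options and a set $Q\subseteq\mathbb Z^2$, a bundle $x$ is *exposed* if $h(x)=\sum_{e\in x}h(e)$ is dominated neither by a point of $Q$ nor by $h(y)$ for a bundle $y$.

**Lemma 8.** *One can compute $h$ and a nonempty set $Q$ in polynomial time such that the following holds.*

*(i) The exposed bundles are exactly the viable selections and the initial segments.*

*(ii) If $h(y)$ dominates $h(x)$, then the bundles $x$ and $y$ contain equally many options from each group.*

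*(iii) For a selection $x$, the vector $h(x)-g(x)$ can be computed from $\sigma(x)$. A selection with a lexicographically larger signature has a larger value of $h_1$.*

*Proof.* Append the $i$-th unit vector of $\mathbb Z^k$ to the signature of each option in $G_i$. Let $R^+$ consist of the vectors $(r,1,\dots,1)$ with $r\in R$ and the extended signatures of the initial segments.

A bundle has its extended signature in $R^+$ if and only if it is an initial segment or a selection with signature in $R$. To see this, consider a bundle with the extended signature of an initial segment. Completing it by the remaining options of $x^0$ gives a selection of signature $\sigma(x^0)$, which must be $x^0$.

Encode extended signatures by integers $\lambda$ as in Observation 3, with a base that is also large enough for $R^+$. Let $\lambda_1<\dots<\lambda_\rho$ be the codes of $R^+$. Choose $\lambda_0$ below and $\lambda_{\rho+1}$ above these codes and the codes of all bundles. Choose an integer $C$ with $|g_1(x)|,|g_2(x)|<C$ for all bundles $x$. Define
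$$
h(e)=2C\,\bigl(\lambda(e),-\lambda(e)\bigr)+g(e),\qquad
q_i=\bigl(2C\lambda_i+C,\ -2C\lambda_{i+1}+C\bigr),
$$
and $Q=\{q_0,\dots,q_\rho\}$.

A bundle with a larger code has a larger $h_1$ and a smaller $h_2$. This gives (ii) and (iii). Moreover, $q_i$ dominates $h(x)$ if and only if $\lambda_i<\lambda(x)<\lambda_{i+1}$. So $Q$ dominates exactly the bundles whose extended signature lies outside $R^+$. Bundles with equal codes are compared by $g$, which gives (i). □

**Observation 9.** In the constructions below, each item has a *position* $\pi$, a *depth* $\delta\ge0$, and an *offset* $h\in\mathbb Z^2$. All three are additive. The criteria are the lexicographically ordered triples
$$
f_1=(\pi,\delta,h_1),\qquad f_2=(-\pi,\delta,h_2).
$$
Solutions at different positions are then incomparable. At the same position, smaller depth implies dominance. At the same position and depth, dominance is decided by the offsets.

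**Definition 10.** An instance *realizes* the selection system if every viable selection $x$ is assigned an efficient solution $\langle x\rangle$ such that the following holds. The remaining efficient solutions are called *auxiliary*.

1. Neighbors are mapped to neighbors, a lexicographically larger signature gives a larger weight, and $h(x)$ can be read off the image of $\langle x\rangle$.
2. There is exactly one efficient solution of minimum weight. Monotone paths lead from it to $\langle x^0\rangle$ and to every auxiliary solution.

### 3.1 The Multiple-Choice Case

**Theorem 11.** *For every selection system, one can compute in polynomial time an instance of (MCKP) that realizes it with polynomially many auxiliary solutions.*

*Proof.* Put $U=k(k+1)$. We use classes $0,1,\dots,k$ with the following items, where $1\le i,j\le k$ and $q\in Q$.

| Item | Class | Position | Depth | Offset |
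|---|---|---|---|---|
| option $e\in G_i$ | $i$ | $0$ | $1$ | $h(e)$ |
| $a_i$ | $i$ | $-1$ | $0$ | $0$ |
| $b_i$ | $i$ | $k+1$ | $0$ | $(i,i)$ |
| idle item | $0$ | $0$ | $0$ | $0$ |
| right sliders | $0$ | $k+1,\dots,2k+2$ | $0$ | $0$ |
| left sliders | $0$ | $-U-2k-2,\dots,-U-k-1$ | $0$ | $0$ |
| blocker $(j,q)$ | $0$ | $j-k-U$ | $j$ | $q-\sum_i h(b_i)$ |

Classes $1,\dots,k$ together contribute a position in $[-k,U]$. Hence no solution with a slider has its position in the *window* $[-k,0]$.

*Positions outside the window.* Taking $j$ items $b_i$ and $k-j$ items $a_i$ contributes $-k+j(k+2)$, and the sliders of each kind have $k+2$ consecutive positions. So every attainable position outside the window is attained at depth 0 by exactly one pair of a slider and a number $j\in\{0,\dots,k\}$.

The only other solutions of depth 0 outside the window use the idle item and $j\ge1$ items $b_i$. They are dominated by a solution with a right slider whose $b$-items are $b_1,\dots,b_{j-1}$. Comparing offsets, the efficient solutions outside the window are exactly
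$$
\{\text{slider},\ b_1,\dots,b_j,\ a_{j+1},\dots,a_k\},\qquad 0\le j\le k. \tag{2}
$$

*Positions in the window.* A solution with the idle item and some $b_i$ has position at least 2. A solution with a blocker that misses some $b_i$ has position at most $-k-1$. So for $0\le j\le k$, the solutions at position $j-k$ are of two kinds:

- the idle item, a bundle $x$ of $j$ options, and $k-j$ items $a_i$;
- for $j\ge1$, a blocker $(j,q)$ together with $b_1,\dots,b_k$.

All of them have depth $j$, and their offsets are $h(x)$ and $q$, respectively. By Lemma 8, a solution of the first kind is efficient if and only if $x$ is exposed. Denote it by $\langle x\rangle$. Lemma 8 gives the first condition of Definition 10, and there are $O(k^2+k|Q|)$ auxiliary solutions.

*Paths.* The solution of minimum weight consists of the leftmost slider and $a_1,\dots,a_k$. Replacing $a_1,a_2,\dots$ by $b_1,b_2,\dots$ and then replacing the slider reaches every solution (2) and every efficient solution with a blocker. Replacing the slider by the idle item and then $a_1,a_2,\dots$ by the options of $x^0$ reaches all initial segments. These paths stay in $X_E$, and each swap increases the position. □

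### 3.2 The Cardinality Constrained Case

In (CCKP), any items can be combined, so sliders can no longer be confined to one class. We replace them by an arithmetic construction. It is convenient to allow items to be repeated first.

**Lemma 12.** *Suppose that item types $\tau$ with vectors $f(\tau)\in\mathbb Z^2$ are given, and that all multisets of $k$ types are feasible. In time polynomial in $k$ and the input size, one can compute an instance of (CCKP) whose efficient solutions correspond bijectively to the efficient multisets. The bijection preserves swaps and strict inequalities in $f_1$, and the vector $f$ of a multiset can be read off the image of its solution.*

*Proof.* Create items $(\tau,i)$ for $1\le i\le k$, with the lexicographic criteria
$$
\bigl(f_1(\tau),f_2(\tau),\mathbf e_\tau,i\bigr)\qquad\text{and}\qquad\bigl(f_2(\tau),f_1(\tau),-\mathbf e_\tau,i\bigr),
$$
where $\mathbf e_\tau$ is the unit vector of type $\tau$.

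Compare two solutions. If their multisets have different vectors $f$, the first two entries reproduce the dominance relation of the multisets. If the multisets differ but have the same vector $f$, the unit vectors make the solutions incomparable. If the multisets agree, the smaller sum of indices dominates.

Hence a solution is efficient if and only if its multiset is efficient and it uses the first copies of each type. The remaining assertions follow. □

Put
$$
A=k+2,\qquad s=k^2+3k+1,\qquad P=k(2A+2+s)+1.
$$
We call the numbers $A$ and $A+1$ *terms*. Since
$$
k(A+1)<s<(k+1)A, \tag{3}
$$
the number $s$ is not a sum of terms. It is in fact the Frobenius number of $A$ and $A+1$. Adding a single term makes it such a sum:
$$
s+A=(k+1)(A+1),\qquad s+(A+1)=(k+2)A. \tag{4}
$$

We use the following types.

| Type | Position | Depth | Offset |
|---|---|---|---|
| frame types | $\alpha+\varepsilon s+\theta P$ | $0$ | $0$ |
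| connector | $0$ | $1$ | $0$ |
| option $e$ | $s$ | $1$ | $h(e)$ |
| blocker $(b,q)$ | $b$ | $k$ | $q$ |

There are 30 frame types, one for each choice of
$$
\alpha\in\{A,\,A+1,\,2A,\,2A+1,\,2A+2\},\qquad \varepsilon\in\{0,1\},\qquad\theta\in\{-1,0,1\}.
$$
Thus $\alpha$ is a sum of one or two terms. A frame type is *light* if $\alpha$ is a single term and $\varepsilon=0$. The extreme frame positions are $\pi_-=A-P$ and $\pi_+=2A+2+s+P$. There is a blocker for every integer $b\in[\pi_-,\pi_+]$ and every $q\in Q$, which makes $O(k^3|Q|)$ blockers.

**Lemma 13.** *Let $x$ be a multiset of $k$ types without blockers.*

*(i) Suppose that $x$ has positive depth and contains a frame item. If it contains an option or a frame item that is not light, then it is dominated.*

*(ii) Suppose that $x$ consists of $i$ light items and $k-i$ connectors. Then every multiset without blockers at the same position contains no option and at most $i$ frame items.*

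*(iii) If $x$ has position $js$ with $0\le j\le k$, then it consists of $j$ options and $k-j$ connectors.*

*Proof.* Adding the positions of the items gives
$$
\pi(x)=\Sigma+Es+\Theta P,\qquad 0\le E\le k,\quad|\Theta|\le k,
$$
where $\Sigma$ is a sum of $N\le2k$ terms, one or two for each frame item. Since $0\le\Sigma+Es<P$, the position determines both $\Theta$ and $\Sigma+Es$. Conversely, every such expression with $k\le N\le2k$ is the position of $k$ frame items, because $\alpha$, $\varepsilon$ and $\theta$ can be chosen independently.

For (i): We have $N\ge1$. If $N\ge k$, the position is attained at depth 0.

If $N<k$ and $E\ge1$, use (4) to replace one term and one summand $s$ by $k+1$ or $k+2$ terms. The new number of terms lies between $k+1$ and $2k$, so the position is again attained at depth 0.

If $E=0$, then $x$ has no option. It therefore contains a connector and a frame item with two terms. Replacing these by two light items of the same total position reduces the depth.

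For (ii): Here $\Sigma+Es\le i(A+1)$. This is smaller than $s$ by (3), and smaller than $(i+1)A$ because $i<A$. Every multiset without blockers at this position thus has $E=0$ and $N\le i$.

For (iii): We have $\Theta=0$ and $\Sigma=(j-E)s$. By (3), $\Sigma\le2k(A+1)<2s$ and $\Sigma\ne s$. Hence $\Sigma=0$. So $x$ has no frame item, and it has $E=j$ options. □

**Theorem 14.** *For every selection system, one can compute in polynomial time an instance of (CCKP) that realizes it with polynomially many auxiliary solutions.*

*Proof.* By Lemma 12 it suffices to consider multisets.

All types have positions in $[\pi_-,\pi_+]$. Every integer in $[k\pi_-,k\pi_+]$ is a sum of $k-1$ numbers from $\{\pi_-,\pi_+\}$ and one integer from $[\pi_-,\pi_+]$. Consequently,

$$
\text{every attainable position is attained with depth $k$ and offset $q$, for each $q\in Q$.} \tag{5}
$$

In particular, efficient multisets have depth at most $k$. Together with Lemma 13(i), this leaves four kinds of candidates:

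1. $k$ frame items;
2. $i$ light items and $k-i$ connectors, where $1\le i<k$;
3. one blocker and $k-1$ frame items;
4. a bundle filled up with connectors.

All multisets of the first kind are efficient, since depth 0 implies offset 0. All multisets of the second kind are efficient as well. By Lemma 13(ii), a competitor without blockers has depth at least $k-i$ and offset 0, while a competitor with a blocker has depth at least $k$.

Consider a multiset $\langle x\rangle$ of the fourth kind, whose bundle $x$ has $j$ options. It has position $js$, depth $k$ and offset $h(x)$. By Lemma 13(iii), its competitors of depth at most $k$ are the filled-up bundles of size $j$ and multisets of the third kind. All of them have depth exactly $k$, and by (5) the latter supply precisely the offsets in $Q$. By Lemma 8(ii), $\langle x\rangle$ is efficient if and only if $x$ is exposed.

Lemma 8 now gives the first condition of Definition 10. The auxiliary solutions are of the first three kinds or come from initial segments. Their number is polynomial because there are only 30 frame types.

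The efficient multiset of minimum weight consists of $k$ copies of the light type at position $\pi_-$. Take as a target any efficient multiset of the first three kinds, or the multiset of $k$ connectors. Replace the initial copies one at a time by those items of the target that are of a different type, inserting frame items first. All intermediate multisets are of the first or second kind, and every swap increases $f_1$.

Finally, replace the $k$ connectors one at a time by the options of $x^0$, in the order of the groups. This monotone path passes through all initial segments and ends in $\langle x^0\rangle$. □

### 3.3 Local Search Along Monotone Paths

If no swap has to decrease the weight, then dominated neighbors can be recognized in time. Algorithm 1 applies the label-setting principle of Martins [9] to the graph of swaps.

**Algorithm 1** Local search in lexicographic order

**Input:** An instance of (CCKP) or (MCKP). **Output:** A list $L$ of solutions.

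1. set $L:=\emptyset$ and insert a solution with lexicographically smallest $f$ into a queue
2. **while** the queue is not empty **do**
3. &emsp;remove a solution $x$ with lexicographically smallest $f(x)$
4. &emsp;**if** no member of $L$ dominates $x$ **then**
5. &emsp;&emsp;add $x$ to $L$ and insert all its neighbors that have never been in the queue
6. &emsp;**end if**
7. **end while**

**Theorem 15.** *If $X_E$ is monotonically connected, then Algorithm 1 computes $X_E$ in time polynomial in the input size and $|X_E|$.*

*Proof.* The first solution is found by sorting. An efficient solution is always accepted when it is removed, so $X_E\subseteq L$ at termination.

Suppose that a dominated solution $x$ is removed, and let $y\in X_E$ dominate it. Efficient solutions of equal weight have equal profit, so $f$ is lexicographically nondecreasing along a monotone path from the first solution to $y$. If $y$ were not yet in $L$, the first member of this path outside $L$ would be in the queue. It would have been removed before $x$, a contradiction. Hence $x$ is rejected.

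Only efficient solutions are expanded, so at most $1+n^2|X_E|$ solutions enter the queue. □

### 3.4 The Complexity of the Connected Case

We call a multicriteria problem with a symmetric neighborhood relation *locally searchable* if its solutions are bit strings of a common polynomial length and the following tasks take polynomial time: testing feasibility, evaluating the criteria, listing the neighbors of a solution, and finding one efficient solution. The criteria need not be linear, and their number may be part of the input. Lemma 4 holds for all such problems, with the same proof.

**Theorem 16.** *The following statements are equivalent.*

*(a) There is a polynomial-time algorithm that finds the satisfying assignment of every 3-CNF formula having exactly one.*

*(b) For instances of (CCKP) with an almost monotonically connected efficient set, $Y_N$ can be computed in time polynomial in the input size and $|X_E|$.*

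*(c) The same holds for (MCKP).*

*(d) For every locally searchable problem, $X_E$ can be computed in time polynomial in the input size and $|X_E|$ whenever it is connected.*

*Proof.* Statement (d) implies (b) and (c).

Assume (b) or (c), and let $\varphi$ have exactly one satisfying assignment. Construct the selection system of Theorem 6 and realize it by Theorem 14 or Theorem 11, respectively. There are at most $6T+1$ viable selections and polynomially many auxiliary solutions. So $|X_E|$ is polynomial in the size of $\varphi$.

By Definition 10 and Theorem 6(i), monotone paths reach all auxiliary solutions and $\langle x^0\rangle,\dots,\langle x^{2T}\rangle$. By Theorem 6(ii), one further swap reaches each remaining efficient solution. Thus $X_E$ is almost monotonically connected, and we obtain $Y_N$ in polynomial time.

One point of $Y_N$ is the image of $\langle x^{2T}\rangle$. It reveals $h(x^{2T})$. Since $\sigma(x^{2T})=r^*$ is known, Lemma 8(iii) yields $g(x^{2T})$ and hence the satisfying assignment. We apply this decoding to every point of $Y_N$ and test the results. This proves (a).

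Now assume (a). Consider an instance of a locally searchable problem with connected $X_E$, and compute one efficient solution $x^*$. For $\ell\ge1$, one can test in time polynomial in $\ell$ and the input size whether a list of $\ell$ bit strings is strictly increasing and forms a closed set. The parsimonious form of the Cook–Levin theorem [1] turns this test into a 3-CNF formula $\varphi_\ell$ of polynomial size, whose satisfying assignments correspond bijectively to the accepted lists.

By Lemma 4, $\varphi_\ell$ has exactly one satisfying assignment if $\ell=|X_E|$, and none otherwise. Run the algorithm from (a) on $\varphi_1,\varphi_2,\dots$, stopping each run at its time bound and checking its answer. The first success occurs at $\ell=|X_E|$ and yields $X_E$. This proves (d). □

Valiant and Vazirani [13] proved that NP = RP if satisfiability can be decided in polynomial time for formulas promised to have at most one satisfying assignment. Formulas can be converted to 3-CNF without changing the number of satisfying assignments, so (a) implies NP = RP.

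**Corollary 17.** *Unless NP = RP, the nondominated set of none of the following bicriteria problems can be computed in polynomial time, even if the efficient set is promised to be connected and its cardinality is bounded by a fixed polynomial in the input size:*

1. *(CCKP) and (MCKP), with swaps;*
2. *minimum spanning trees in simple series-parallel graphs, with exchanges of one edge;*
3. *shortest paths in acyclic multigraphs, with exchanges of one arc for a parallel arc.*

*Proof.* The first case follows from the proof of Theorem 16.

For the other cases, shift the vectors $f$ of an instance of (MCKP) to make them positive. Represent the classes by sets of parallel edges placed in series. Both the spanning trees and the paths between the two ends are then exactly the feasible solutions, and exchanges correspond to swaps.

To obtain a simple graph, subdivide every edge and give one half the original cost and the other half cost $(0,0)$. The edges of cost zero form a forest. Every efficient tree contains all of them, since a missing one could replace an edge of positive cost. The efficient solutions and their adjacencies are therefore unchanged. □

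**Remark 18.** The hard instances are also connected for every larger neighborhood, and they trivially have a small connected superset of $X_E$. Relaxing connectedness in either way does not avoid the lower bound. By Theorem 16, excluding (b) under the weaker assumption P ≠ NP would amount to proving that (a) implies P = NP. ◁

## 4 Conclusion

For locally searchable problems, connectedness makes the efficient set verifiable in time polynomial in the input size and its cardinality. Unless NP = RP, it does not make the set computable within such a bound, even for two linear criteria and one cardinality constraint. The obstacle is that a neighbor may be dominated only by solutions that the search has not yet reached. An efficient exact local search therefore needs additional structure, such as the polynomial weight grid of [12] or the monotone paths of Theorem 15. Allowing one weight-decreasing swap at the end of each path already gives the full difficulty of the connected case.

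The hard instances have coefficients of exponential magnitude. Superpolynomial coefficients are unavoidable, since dynamic programming solves (CCKP) in pseudo-polynomial time. The results concern the worst case and do not conflict with the good performance of local search in experiments. Our constructions use the cardinality constraint or the classes, and we have not proved the corresponding statement for connected instances of the unconstrained bicriteria knapsack problem.
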